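# The Uncertainty Bellman Equation and Optimal Q-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how far the uncertainty Bellman equation (UBE) extends from the Q-values of a fixed policy to the optimal Q-values. Maximizing over actions in the count-based UBE gives a candidate bound $u$ on the posterior variance of $Q^\star$. We construct MDPs with horizon $H$ and $A$ actions where $u$ is too small by a factor $(0.4072\ldots-o(1))H\log A$ as $H\to\infty$. We prove that this is the worst case, constant included, for finite MDPs with total mean reward in $[-1,1]$ and independent posteriors that are Dirichlet for transitions and satisfy a Poincaré inequality for rewards. In that setting, with $N$ step-state-action triples, the largest possible variance has order $\min\{1,\,u+u^2\log^2N\}$. So the UBE is valid for $Q^\star$, up to a factor $1+o(1)$, once $u\ll1/\log^2N$. The tighter equations proposed since lack this property: $Q^\star$ can have constant variance while every fixed policy has variance $e^{-\Omega(H)}$.

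## 1 Introduction

We consider a reinforcement learning (RL) agent that holds a posterior distribution over Markov decision processes (MDPs) and wants to know how uncertain its Q-values are. O'Donoghue et al. (2018) bounded the posterior variance of the Q-values by the solution of a Bellman equation whose rewards are local uncertainties. Zhou et al. (2020) tightened this *uncertainty Bellman equation* (UBE), and Luis et al. (2023) gave a version whose solution equals the variance.

All three results concern a policy that is fixed before the MDP is sampled. Posterior sampling (Strens, 2000) acts instead on the *optimal* Q-values of the sample. The deep RL algorithm of O'Donoghue et al. likewise pairs the UBE with Q-learning, and its authors list the fixed policy and acyclicity among the assumptions it violates. The difficulty is that the UBE propagates uncertainty along the mean transition probabilities, whereas an optimal policy seeks out transitions whose sampled values are far from their means.

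In this paper we determine the cost of this effect, for independent Dirichlet transition posteriors, reward posteriors that satisfy a Poincaré inequality, and total mean reward in $[-1,1]$. Let $u$ solve the count-based UBE with a maximum over actions, and let $N$ count the step-state-action triples. As $N\to\infty$, the largest possible variance of $Q^\star$ is asymptotic to
$$u\quad\text{if } u\ll\log^{-2}N,\qquad\qquad (1-N^{-u})^2\quad\text{if } u\gg\log^{-2}N .$$
The upper bound does not depend on the number of successors of a state. It also extends to MDPs with cycles, after multiplying the reward uncertainty by $H$. A second example shows that the bounds of Zhou et al. and Luis et al., even maximized over policies, can be exponentially too small for $Q^\star$.

The closest earlier recursion is that of Ménard et al. (2021). They control the estimation error of all policies by the square root of the solution to an optimality equation with $1/n$ bonuses. Their bonuses carry a logarithm and the number of states, and these factors remain as $u\to0$. O'Donoghue (2021) bounds the cumulant generating function of $Q^\star$ from above, which yields optimism but does not isolate the spread of $Q^\star$ about its mean. Mannor et al. (2007) approximate the variance for a fixed policy, and Yue et al. (2026) and Lu et al. (2026) study large-sample variance estimation and inference for optimized values. We know of no earlier sharp bound on the posterior variance of $Q^\star$ at finite counts.

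Our tools are borrowed. Bounding the variance of a maximum by a Poincaré inequality is standard (Chatterjee, 2014), and it already gives $\operatorname{var}Q^\star\le u$ when the transitions are known. We use a classical identity for Dirichlet means (Cifarelli & Regazzini, 1990); Tiapkin et al. (2022) use related tail bounds in RL. Stopping episodes at poorly known states is in the spirit of Kearns & Singh (2002) and Kidambi et al. (2020).

## 2 Problem formulation

We consider a finite MDP with horizon $H$ and at most $A$ actions in each state. A *triple* $i=(h,s,a)$ consists of a time-step, a state and an action, and $N$ is the number of triples. Triple $i$ has mean reward $\mu_i$ and, if $h<H$, a row $P_i$ of transition probabilities over the states at step $h+1$.

The parameters $(\mu,P)$ are drawn from the posterior. The symbols $\mathbf E$, $\Pr$ and $\operatorname{var}$ refer to this draw, and $\bar P_i=\mathbf EP_i$. For a probability vector $p$ we write $pv=\sum_jp_jv_j$ and $\operatorname{Var}_p(v)=p(v^2)-(pv)^2$. Logarithms are natural.

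Fix a triple $o$ at step 1, called the root. Let $Q^\pi$ be its Q-value under policy $\pi$ in the sampled MDP, and let $Q^\star=\max_\pi Q^\pi$. Maxima over policies range over the finite set of deterministic Markov policies. Finally, $d_i^\pi$ is the probability that $\pi$ visits $i$ when it starts at $o$ and the transitions are $\bar P$.

## 3 The uncertainty Bellman optimality equation

In this section we bound the variance of $Q^\star$ and then construct MDPs that attain the bound.

### 3.1 Posterior variance of the optimal Q-value

**Assumption 1.** All the $\mu_i$ and $P_i$ are independent. Each $P_i$ is either known or Dirichlet on some set of next states.

We write $n_i$ for the sum of the Dirichlet parameters, which is the visit count plus the prior mass. We set $n_i=\infty$ if the row is known or $h=H$.

**Assumption 2.** For each $i$ there is a finite $\tau_i\geq 0$ such that $\operatorname{var}f(\mu_i)\le\tau_i\,\mathbf Ef'(\mu_i)^2$ for all smooth $f$.

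This is a Poincaré inequality. A Gaussian of variance $\tau_i$ truncated to an interval satisfies it (Brascamp & Lieb, 1976), and a known reward has $\tau_i=0$.

**Assumption 3.** Almost surely, the mean rewards along every trajectory from $o$ sum to a number in $[-Q_{\max},Q_{\max}]$.

Define the local uncertainty and the optimality form of the UBE by
$$\nu_i=\tau_i+\frac{Q_{\max}^2}{n_i},\qquad u_i=\nu_i+\sum_{s'}\bar P_i(s')\max_{a'}u_{(h+1,s',a')},\tag{1}$$
with zero values after step $H$. This is the tabular local uncertainty of O'Donoghue et al. without its factor for the number of successors. At the root we have $u:=u_o=\max_\pi\sum_id_i^\pi\nu_i$.

If $u=0$ then $Q^\star$ is constant, so we assume $u>0$. We measure the amount of choice available to a policy by
$$C=\frac1u\sum_i\nu_i\max_\pi d_i^\pi ,$$
a weighted form of the coverability coefficient of Xie et al. (2023). Each term of the sum is at most $u$. Also, $d_i^\pi$ is at most $A^H$ times its value under the uniform policy. Hence
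$$1\le C\le\min\{N,A^H\}.\tag{2}$$

For the analysis, rescale so that $Q_{\max}=1$ and fix $t>0$. On arrival at each triple $i$, we *stop* the episode with probability $1-e^{-t\nu_i}$. A stopped episode scores $-1$, and any other episode scores the sum of its mean rewards. In the sampled MDP, let $F_\pi$ be the expected score of $\pi$ and let $K_\pi$ be its probability of being stopped. Put
$$Q^\circ=\max_\pi F_\pi,\qquad K=\max_\pi K_\pi .$$
Our two lemmas say that $Q^\circ$ has small variance, and that no policy is stopped too often.

**Lemma 1.** *Under Assumptions 1–3, $\operatorname{var}Q^\circ\le\mathbf EK/t$.*

**Lemma 2.** *Under Assumption 1, let $L\ge\log C$ and $\kappa=1-e^{-(t+L)u}$. Then $\mathbf E(K-\kappa)_+\le u$ and $\mathbf E(K-\kappa)_+^2\le2u^2$.*

Both are proved in the appendix.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, let $x=u/Q_{\max}^2$ and $L\ge\log C$. Then*
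$$\frac{\sqrt{\operatorname{var}Q^\star}}{Q_{\max}}\le\sqrt x+\big(1-e^{-Lx}\big)+\sqrt{2(L+1)}\,x^{3/4}+3x.\tag{3}$$

*Proof.* Take $Q_{\max}=1$, so that $x=u$. Stopping lowers the score of a trajectory by an amount in $[0,2]$. Hence $0\le Q^\pi-F_\pi\le2K$ for every $\pi$, and $D=Q^\star-Q^\circ$ lies in $[0,2K]$. It follows that $|D-\kappa|\le\kappa+2(K-\kappa)_+$. By Lemma 2,
$$\sqrt{\operatorname{var}D}\le\kappa+2\sqrt2\,u\le(1-e^{-Lu})+tu+3u .$$
Lemma 2 also gives $\mathbf EK\le\kappa+u\le(t+L+1)u$. By Lemma 1,
$$\sqrt{\operatorname{var}Q^\circ}\le\sqrt{u\Big(1+\frac{L+1}t\Big)}\le\sqrt u+\frac{(L+1)\sqrt u}{2t}.$$
Add the two bounds and choose $t=\sqrt{(L+1)/2}\;u^{-1/4}$. ∎

By the AM–GM inequality, the right side of (3) is at most $2\sqrt x+2(L+2)x$. So the size of the MDP multiplies $u$ rather than $\sqrt u$, and its effect disappears as data accumulate. We show next that the effect is real.

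### 3.2 A matching example

Consider the following MDP, with $Q_{\max}=1$.

1. The root leads to an $A$-ary tree of depth $k$ with known transitions, in which the agent chooses one of $M=A^k$ leaves.
2. Leaf $j$ has one action. It leads to a common *lottery* state with probability $X_j\sim\operatorname{Beta}(\alpha,b)$. Otherwise the agent loses.
3. The lottery has one action. The agent wins with probability $W\sim\operatorname{Beta}(\beta,\beta)$ and otherwise loses.
4. At the last step, $H=k+4$, a win pays $1$ and a loss pays $-1$. All other rewards are zero.

When $A=2$ there are $3M+3$ triples. Writing $n=\alpha+b$ and $X=\max_jX_j$, we have
$$Q^\star=2XW-1,\qquad u=\frac1n+\frac\alpha n\cdot\frac1{2\beta},\qquad\operatorname{var}Q^\star\ge\frac{\mathbf EX^2}{1+2\beta}.\tag{4}$$
The inequality follows by conditioning on $X$, since $\operatorname{var}W=1/(4(1+2\beta))$. The UBE weights the lottery by its mean probability $\alpha/n$, but the optimal policy reaches it with probability $X$.

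**Lemma 3.** *Let $\ell=\log M\ge13$ and $\ell^{-2}\le x\le1$. The parameters can be chosen so that $u=x$ and*
$$\operatorname{var}Q^\star\ge\Big(1-O\Big(\frac{\log\ell}{\ell}\Big)\Big)\big(1-e^{-\ell x}\big)^2,$$
*with an absolute implied constant.*

*Proof.* Take $\beta=1/\ell$, $\alpha=2\beta^2$ and $n=(1+\beta)/x$. Then $u=x$, $\alpha\le1$ and $1\le b\le2\ell^2$.

Since $b\ge1$, the normalizing integral $\int_0^1y^{\alpha-1}(1-y)^{b-1}dy$ is at most $1/\alpha$. Since $y^{\alpha-1}\ge1$ on $(0,1)$, we obtain
$$\Pr(X_j>p)\ge\alpha\int_p^1(1-y)^{b-1}dy=\frac\alpha b(1-p)^b\ge\ell^{-4}(1-p)^b .$$
Choose $p\in(0,1)$ with $(1-p)^b=\ell^5/M$. Then $\Pr(X\le p)\le(1-\ell/M)^M\le e^{-\ell}$.

Let $\rho=(1-5\log\ell/\ell)/(1+\beta)\in(0,1)$. Using $b\le n$ and then concavity,
$$p\ge1-e^{-\rho\ell x}\ge\rho\,(1-e^{-\ell x}).$$
Substitute $\mathbf EX^2\ge(1-e^{-\ell})p^2$ into (4). ∎

Let $\Psi(x,N)$ be the supremum of $\operatorname{var}Q^\star/Q_{\max}^2$ over problems that satisfy Assumptions 1–3, have at most $N$ triples, and have $u\le xQ_{\max}^2$. Define
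$$c_\star=\max_{y>0}\frac{(1-e^{-y})^2}y=0.4072\ldots,$$
which is attained at $y_\star=1.256\ldots$.

**Theorem 2 (Worst-case variance of the optimal Q-value).** *Write $L=\log N$.*

*(i) For $N\ge3$ and $0<x\le1$, $\Psi(x,N)$ is within absolute constant factors of $\min\{1,\,x+L^2x^2\}$.*

*(ii) Let $N\to\infty$ with $x=x_N\in(0,1]$. Then*
$$\Psi(x,N)\sim\begin{cases}x&\text{if }L^2x\to0,\\ (1-e^{-Lx})^2&\text{if }L^2x\to\infty.\end{cases}$$

*(iii) Under Assumptions 1–3, the supremum of $\operatorname{var}Q^\star/u$ over MDPs with at most $N$ triples is $(c_\star+o(1))\log N$ as $N\to\infty$. Over MDPs with horizon $H$, at most $A\ge2$ actions and any finite number of states, it is $(c_\star+o(1))H\log A$ as $H\to\infty$.*

*Proof.* Take $Q_{\max}=1$.

*Upper bounds.* Let $\phi(x,L)$ be the smaller of $1$ and the square of the right side of (3). It is nondecreasing in $x$, and it bounds the variance whenever $u\le x$ and $\log C\le L$. The inequality
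$$\phi(x,L)\le\big(2\sqrt x+2(L+2)x\big)^2\tag{5}$$
gives the upper bound in (i).

Now let $L\to\infty$. If $L^2x\to0$, the last three terms of (3) are $o(\sqrt x)$.

If $L^2x\to\infty$, fix $y_0>0$. When $Lx\le y_0$, the term $1-e^{-Lx}$ has order $Lx$, and the other three terms are $o(Lx)$. When $Lx>y_0$, we have $\phi\le1\le(1-e^{-Lx})^2/(1-e^{-y_0})^2$. Letting $y_0\to\infty$ gives $\phi\le(1+o(1))(1-e^{-Lx})^2$, as (ii) requires.

For $x\le L^{-3/2}$, (5) gives $\phi/x=O(\sqrt L)$. For $L^{-3/2}\le x\le1$, the previous paragraph gives $\phi/x\le(c_\star+o(1))L$ uniformly. For $x>1$ we have $\phi/x\le1$. By (2) we may apply these bounds with $L=\log N$ or with $L=H\log A$, which gives both upper bounds in (iii).

*Lower bounds.* Let the root itself be a lottery with $\beta=1/(2x)$. This MDP has three triples, $u=x$, and variance $x/(1+x)$. That proves the first case of (ii). It also proves (i) whenever $L^2x$ is bounded by an absolute constant.

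For the remaining cases, use Lemma 3 with $A=2$ and the largest $M=2^k$ satisfying $3M+3\le N$. Then $\ell=L-O(1)$, and $1-e^{-\ell x}\ge(\ell/L)(1-e^{-Lx})$. Together with the previous example, this completes (i) and (ii). The choice $x=y_\star/\ell$ gives the first claim of (iii). The same choice with $M=A^{H-4}$ gives the second. ∎

Every uncertain row in the example has two successors. For such a row, the local uncertainty in Lemma 1 of O'Donoghue et al. is $Q_{\max}^2/(n_i+1)$, which is smaller than ours. So the lower bound applies to their equation too. If one requires $Q_{\max}=HR_{\max}$ for a per-step reward bound $R_{\max}$, spreading the final payoff over the second half of the episode preserves the order $H\log A$.

Small prior parameters are needed only for the constant. Take uniform priors and $b-1$ failed attempts at each leaf, so that $\alpha=\beta=1$, and let $b=\lceil\ell\rceil$. Then $\Pr(X\le\frac12)=(1-2^{-b})^M\to0$. By (4), $u\le3/(2\ell)$ while $\operatorname{var}Q^\star\ge1/12-o(1)$.

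## 4 Changing the local uncertainty

One might hope to avoid Theorem 2 with a different local uncertainty. We examine three natural choices, again with $Q_{\max}=1$.

**Other functions of the count.** Suppose that known rewards and rows receive zero uncertainty, and a Dirichlet row receives $g(n_i)<\infty$, where $g$ does not depend on the size of the MDP. If the resulting solution of (1) always bounds $\operatorname{var}Q^\star$, then $g(n)\ge1$ for every finite $n$. So the local uncertainty cannot decay with data.

To see this, fix $n,\alpha,\beta$ in the tree example and let $M\to\infty$. Then $X\to1$ in probability, so validity requires $g(n)+(\alpha/n)g(2\beta)\ge1/(1+2\beta)$. Let $\alpha\to0$ and then $\beta\to0$.

**Variances of general posteriors.** For a fixed policy, $\tau_i$ can be replaced by $\operatorname{var}\mu_i$. For $Q^\star$ it cannot. Let each of the $M$ leaves end the episode with an independent mean reward, equal to $1$ with probability $1/M$ and $-1$ otherwise. The modified equation gives at most $4/M$, while $\operatorname{var}Q^\star\to4e^{-1}(1-e^{-1})$. Some tail condition such as Assumption 2 is therefore necessary.

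**Value-dependent uncertainties.** With known rewards, Zhou et al. (2020) bound $\operatorname{var}Q^\pi$ by
$$U^\pi=\sum_id_i^\pi\operatorname{var}(P_i\bar V^\pi),$$
where $\bar V^\pi$ is the posterior mean of the state values of $\pi$. The equation of Luis et al. (2023) returns $\operatorname{var}Q^\pi$ itself. To treat $Q^\star$, one could maximize either quantity over $\pi$. One could also use the posterior mean $v=\mathbf EV^\star$ of the optimal state values, giving
$$U^\star=\max_\pi\sum_id_i^\pi\operatorname{var}(P_iv).$$
All three proposals fail on one small MDP.

**Theorem 3.** *Let $m\ge1$ be an integer, let $n>0$, and put $q=\exp(-m/(48(n+1)))$. There is an MDP satisfying Assumptions 1–3, with known rewards, $Q_{\max}=1$, two actions, horizon $m+4$ and $O(m^2)$ triples, in which*
$$\operatorname{var}Q^\star\ge\frac{(1-q)^2}3,\qquad\max\{\operatorname{var}Q^\pi,U^\pi\}\le2q\ \text{ for every }\pi,\qquad U^\star\le\frac4{n+1}+\frac q3 .$$

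With uniform posteriors ($n=2$), the first two proposals are too small by a factor $e^{\Omega(H)}$. With $n+1=m/(48\log m)$ and $m$ large, the third is too small by a factor $\Omega(H/\log H)$.

*Proof.* After the root, the agent plays $m$ rounds. The state records the round and the number of points scored. Each state has two actions, and each action scores a point with its own independent $\operatorname{Beta}(n/2,n/2)$ probability. Let $\Delta=(24(n+1))^{-1/2}$. After the last round, a known transition sends the agent to a lottery with $W$ uniform on $[0,1]$ if it has at least $m(1+\Delta)/2$ points. Otherwise it loses. The payoffs are $\pm1$ as before.

*The optimal value.* Let $Z$ be the difference between the two scoring probabilities at a state. Then $\mathbf EZ^2=1/(2(n+1))$. A symmetric Beta law has kurtosis below $3$, so $\mathbf EZ^4\le3(\mathbf EZ^2)^2$. Hölder's inequality gives $\mathbf E|Z|\ge\sqrt{\mathbf EZ^2/3}=2\Delta$. The larger of the two probabilities therefore has mean at least $\frac12+\Delta$.

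Consider the rule that always picks the larger sampled probability. Averaged over the posterior, its score is binomial with success probability at least $\frac12+\Delta$. By Hoeffding's inequality, it misses the lottery with probability at most $e^{-m\Delta^2/2}=q$. Thus $Q^\star=2XW-1$, where the best probability $X$ of reaching the lottery is independent of $W$ and has mean at least $1-q$. Conditioning on $X$ gives $\operatorname{var}Q^\star\ge(1-q)^2/3$.

*Fixed policies.* Averaged over the posterior, a fixed policy moves according to $\bar P$, so its score is $\operatorname{Binomial}(m,\frac12)$. It reaches the lottery with probability at most $q$ and wins with probability at most $q/2$. Its return therefore has variance at most $2q$.

This bounds $\operatorname{var}Q^\pi$, since $Q^\pi$ is a conditional expectation of the return. It also bounds $\sum_id_i^\pi\operatorname{Var}_{\bar P_i}(\bar V^\pi)$, by the law of total variance. The bound on $U^\pi$ follows because $\operatorname{var}(P_iw)=\operatorname{Var}_{\bar P_i}(w)/(n_i+1)$ for every fixed vector $w$.

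*Mean optimal values.* Let $y=1-v\in[0,2]$. For $i=(h,s,a)$ with $h<H$, independence gives $v(s)\ge\bar P_iv$, so $\bar P_iy\ge y(s)\ge0$. Hence $\operatorname{Var}_{\bar P_i}(v)\le\bar P_i(y^2)-y(s)^2$. Summed with weights $d_i^\pi$, these terms telescope to at most $4$. The rounds thus contribute at most $4/(n+1)$ to $U^\star$, and the lottery contributes at most $q/3$. ∎

## 5 MDPs with cycles

Assumption 1 gives each time-step its own parameters. When a state can be revisited, the same parameters are usually shared across steps. The upper bound survives this change.

**Theorem 4.** *Suppose each state-action pair has one mean reward and one transition row, used at every time-step. Let Assumptions 1 and 2 hold for the pairs, let Assumption 3 hold, and solve (1) with $\nu_{sa}=H\tau_{sa}+Q_{\max}^2/n_{sa}$. Then (3) holds with $L=\log N$, where $N$ still counts triples.*

*Proof.* The appendix shows that Lemmas 1 and 2 hold in this setting with $L=\log N$. The proof of Theorem 1 is then unchanged. ∎

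## 6 Conclusion

Under Assumptions 1–3 we found how large the posterior variance of an optimal Q-value can be, given the solution of the count-based UBE. The worst-case ratio is asymptotic to $c_\star\log N$, or to $c_\star H\log A$ when the number of states is unrestricted. The loss vanishes once $u\ll Q_{\max}^2/\log^2N$. The factor $Q_{\max}^2$ is wasteful for a fixed policy, but the value-dependent replacements we examined can fail for $Q^\star$ by much larger factors.

In the crossover regime $u\asymp Q_{\max}^2/\log^2N$ our bounds match only up to constants. Our results concern the spread of $Q^\star$ about its posterior mean. They do not locate that mean or bound the regret of an exploration rule.

## Appendix

Throughout, $Q_{\max}=1$.

### Proof of Lemma 1

We use the Poincaré inequality for the Dirichlet distribution (Shimakura, 1977; Stannat, 2000). If $p$ is Dirichlet with positive parameters summing to $n$, then every smooth $f$ on the closed simplex satisfies
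$$\operatorname{var}f(p)\le\frac1n\,\mathbf E\operatorname{Var}_p(\nabla f(p)).$$
Together with Assumption 2 and the Efron–Stein inequality, this gives $\operatorname{var}F\le\mathbf E\,\Gamma(F)$ for smooth $F(\mu,P)$, where
$$\Gamma(F)=\sum_i\tau_i\Big(\frac{\partial F}{\partial\mu_i}\Big)^2+\sum_i\frac1{n_i}\operatorname{Var}_{P_i}(\nabla_{P_i}F).$$

Fix a policy $\pi$, and note that $F_\pi$ is a polynomial in $(\mu,P)$. Let $\eta$ range over the histories that have just arrived at $i$ and have not been stopped, at $i$ or earlier. Let $w(\eta)$ be the probability of $\eta$ in the sampled MDP, and put $G_i=\sum_\eta w(\eta)$. Let $g_\eta(j)$ be the expected score given $\eta$ and a transition to $j$.

The product rule gives $\nabla_{P_i}F_\pi=\sum_\eta w(\eta)g_\eta$. By convexity of the variance,
$$\operatorname{Var}_{P_i}(\nabla_{P_i}F_\pi)\le G_i\sum_\eta w(\eta)\operatorname{Var}_{P_i}(g_\eta)\le G_i .$$
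For the last step, observe that the sum collects some of the expected squared increments of the Doob martingale of the score. It is therefore at most the variance of the score, which is at most $1$.

Next, $\partial F_\pi/\partial\mu_i$ is the expected number of visits to $i$ made in episodes that are never stopped. It lies in $[0,G_i]$, and $G_i\le1$. Therefore $\Gamma(F_\pi)\le\sum_i\nu_iG_i$.

The expected number of arrivals at $i$ is $G_ie^{t\nu_i}$, and the probability of being stopped there is $G_i(e^{t\nu_i}-1)$. Hence
$$K\ge K_\pi=\sum_iG_i(e^{t\nu_i}-1)\ge t\sum_i\nu_iG_i\ge t\,\Gamma(F_\pi).$$

Finally, let $F_\epsilon=\epsilon\log\sum_\pi e^{F_\pi/\epsilon}$. Its gradient is a convex combination of the gradients of the $F_\pi$, and $\Gamma$ is convex in the gradient. So $\Gamma(F_\epsilon)\le K/t$ and $\operatorname{var}F_\epsilon\le\mathbf EK/t$. As $\epsilon\to0$, $F_\epsilon$ converges uniformly to $Q^\circ$, which proves the lemma.

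*Shared parameters.* In the setting of Theorem 4, let $i$ range over state-action pairs and $\eta$ over histories of all lengths. The only change is that $G_i\le H$. Then $\tau_iG_i^2\le H\tau_iG_i$, which the modified $\nu_i$ accounts for. ∎

### Proof of Lemma 2

Let $p$ be Dirichlet with parameters $\alpha_j$ summing to $n$, and let $g$ be a fixed positive vector. Then
$$\prod_jg_j^{-\alpha_j}=\int_{z>0}\prod_j\frac{z_j^{\alpha_j-1}e^{-g_jz_j}}{\int_0^\infty r^{\alpha_j-1}e^{-r}dr}\,dz=\mathbf E\,(pg)^{-n}.$$
The second equality follows by writing $z=rp$, with $p$ in the simplex, and integrating over $r$.

Take $g=e^{-y}$ for a fixed vector $y$, and let $\bar p=\mathbf Ep$. The identity says that $\exp\big(n(-\log(pe^{-y})-\bar py)\big)$ has mean one. Define $\xi=n\big(-\log(pe^{-y})-\bar py\big)_+$. By Markov's inequality,
$$-\log(pe^{-y})\le\bar py+\frac\xi n,\qquad\Pr(\xi>z)\le e^{-z}\quad\text{for all }z\ge0.\tag{6}$$
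For a known row, (6) holds with $\xi=0$ by Jensen's inequality.

Let $e^{-Y_i}$ be the smallest probability, over policies, of never being stopped when starting from $i$ in the sampled MDP. Then $K=1-e^{-Y_o}$. Writing $Y^{h+1}(s')=\max_{a'}Y_{(h+1,s',a')}$, dynamic programming gives
$$Y_i=t\nu_i-\log\big(P_ie^{-Y^{h+1}}\big),\tag{7}$$
where the second term is zero at step $H$.

The vector $Y^{h+1}$ depends only on rows at later steps, so it is independent of $P_i$. Apply (6) conditionally on it and use $1/n_i\le\nu_i$. This gives
$$Y_i\le\nu_i(t+\xi_i)+\bar P_iY^{h+1},\qquad\Pr(\xi_i>z)\le e^{-z}.$$
This is a Bellman optimality inequality for the *mean* transitions. By backward induction,
$$Y_o\le\max_\pi\sum_id_i^\pi\nu_i(t+\xi_i)\le(t+L)u+R,\qquad R=\max_\pi\sum_id_i^\pi\nu_i(\xi_i-L)_+ .$$
The function $1-e^{-y}$ is increasing and 1-Lipschitz on $[0,\infty)$, so $(K-\kappa)_+\le R$.

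The tail bound gives $\mathbf E(\xi_i-L)_+\le e^{-L}$ and $\mathbf E(\xi_i-L)_+^2\le2e^{-L}$. Bounding each $d_i^\pi$ by its maximum over $\pi$, we get $\mathbf ER\le e^{-L}Cu\le u$. By Cauchy–Schwarz,
$$R^2\le u\sum_i\big(\max_\pi d_i^\pi\big)\nu_i(\xi_i-L)_+^2,$$
so $\mathbf ER^2\le2e^{-L}Cu^2\le2u^2$. This proves the lemma.

*Shared parameters.* In the setting of Theorem 4, $Y^{h+1}$ may depend on $P_i$, so we use deterministic test vectors instead. Let $L=\log N$, fix $z\ge0$, and put $\theta=t+L+z$. For each triple apply (6) to the vector $y(s')=\theta\max_{a'}u_{(h+1,s',a')}$. By a union bound, all the $\xi_i$ are at most $L+z$ with probability at least $1-e^{-z}$.

On that event, (7) and backward induction give $Y_i\le\theta u_i$ for every triple. Indeed, if $Y^{h+1}\le y$, then
$$Y_i\le t\nu_i-\log(P_ie^{-y})\le(t+L+z)\nu_i+\bar P_iy=\theta u_i .$$
Hence $\Pr(K>\kappa+zu)\le e^{-z}$ for every $z\ge0$. Integrating this tail gives both moment bounds. ∎
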